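# TARGET IDENTIFICATION ALONG A LINE: A SHORT PROOF OF THE AFFINE-CORE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the target-identification theorem of Anonymous (2026) for offline imitation learning. Under positivity and underspanning, that theorem says that all dynamics consistent with given source occupancies select the same Kullback–Leibler (KL) regularized target if and only if the unconstrained optimizer is an affine combination of the sources. The original proof computes the intersection of all compatible feasible sets and the intersection of all their normal spaces. Our proof computes neither. We perturb the dynamics along the flow residual of the unconstrained optimizer and apply a first-order condition on one line. The argument is self-contained and covers both the fixed-strength and matched-radius statements. It also shows that a nondegeneracy hypothesis in the matched-radius statement can be dropped.

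## 1 INTRODUCTION

An offline imitation objective can reward the state–action pairs that a preferred source visits while penalizing divergence from the logs. Its optimizer, the *target*, must obey the flow equations of the environment. Visitation frequencies reveal only part of those equations, so two environments can produce the same frequencies and different targets.

Consider a learner who ignores the dynamics and reweights the logs by the exponentiated score, obtaining a distribution $w$. If $w$ is an affine combination of the sources, it inherits their flow equations and is the target in every compatible environment. The main theorem of Anonymous (2026, Theorem 5.1) shows that, under positivity and underspanning, this is the only way for the target to be identified. All the difficulty lies in this converse.

Our proof rests on one observation. A target $p$ shared by all compatible dynamics defines an affine function

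$$x\mapsto (x-p)^\top\log(p/w)$$

that vanishes on every solution of every compatible flow equation. We exhibit a line through $w$ that contains a segment of such solutions. The function must then vanish at $w$, which forces $p=w$. The same family of perturbations shows that $w$ cannot always be feasible unless it is an affine combination of the sources. Our contributions are:

- **A shorter proof.** One family of kernels and one line replace both intersection lemmas of the original proof.
- **One fewer hypothesis.** The matched-radius criterion holds without assuming that the score varies along a source difference.
- **Explicit witnesses.** When identification fails, the proof supplies two compatible kernels with different targets.

## 2 RELATED WORK

The theorem and its setting are due to Anonymous (2026), whose proof is the only earlier one we know. From it we retain the source-preserving rank-one perturbations and the idea of equating regularization strengths by testing optimality on a common feasible direction. That proof intersects spaces of potential-shaping rewards (Ng et al., 1999), as do Schlaginhaufen & Kamgarpour (2023) in their study of reward transfer; we work with occupancies throughout. Batra (2026) classifies the kernels that share optimal actions for every reward, whereas the score here is fixed. Two further ingredients are classical. Our first-order condition is a form of the Pythagorean identity for information projections (Csiszár, 1975), and we include its proof. Absorbing the residual of a linear system into a rank-one change of its matrix comes from backward error analysis (Rigal & Gaches, 1967). What we add is the use of this residual to place compatible flow solutions on a line through $w$.

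## 3 PRELIMINARIES

**Flow equations.** Consider a finite Markov decision process with $S$ states, $E$ state–action pairs, initial law $\mu_0$, and discount $\gamma\in(0,1)$. A *kernel* is a row-stochastic matrix $P\in\mathbb R^{E\times S}$. Let $B\in\mathbb R^{S\times E}$ sum a state–action vector over the actions at each state. Put $A_P=B-\gamma P^\top$ and $b=(1-\gamma)\mu_0$, and define

$$\mathcal L_P=\{x\in\mathbb R^E:A_Px=b\},\qquad \mathcal C_P=\mathcal L_P\cap\mathbb R^E_+. \tag{1}$$

The set $\mathcal C_P$ consists of the discounted occupancies under $P$ (Puterman, 1994). Points of $\mathcal L_P$ may have negative entries. Every column of $B$ and of $P^\top$ sums to one, so

$$\mathbf 1^\top(A_Px-b)=(1-\gamma)(\mathbf 1^\top x-1). \tag{2}$$

In particular, every $x\in\mathcal L_P$ has *mass* $\mathbf 1^\top x=1$.

**Divergence.** Write $\Delta$ for the probability simplex in $\mathbb R^E$ and $D_{\rm KL}(x\|y)=x^\top\log(x/y)$, with coordinatewise operations and $0\log0=0$. Since the logarithm is strictly increasing,

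$$(x-y)^\top\log(x/y)>0\qquad\text{for strictly positive }x\ne y. \tag{3}$$

## 4 FROM SOURCE OCCUPANCIES TO A PROJECTION PROBLEM

**Compatible dynamics.** The sources are strictly positive probability vectors $\rho_0,\dots,\rho_m$. Put $X=[\rho_0,\dots,\rho_m]$ and $Z=[\rho_1-\rho_0,\dots,\rho_m-\rho_0]$. The *compatible kernels* and the *source affine core* are

$$\mathcal K_X=\{\text{kernels }P:\rho_0,\dots,\rho_m\in\mathcal L_P\},\qquad \mathcal C_X=(\rho_0+\operatorname{range}Z)\cap\mathbb R^E_+.$$

Because $\mathcal L_P$ is affine, $\mathcal C_X\subseteq\mathcal C_P$ for every $P\in\mathcal K_X$.

**Targets.** Fix a score $f\in\mathbb R^E$ and a strictly positive reference $\rho^b\in\Delta$. For a strength $\eta>0$, define the objective and the *tilt* by

$$F_\eta(x)=f^\top x-\eta^{-1}D_{\rm KL}(x\|\rho^b),\qquad w_\eta(e)=\frac{\rho^b(e)\exp\{\eta f(e)\}}{\sum_{e'}\rho^b(e')\exp\{\eta f(e')\}}. \tag{4}$$

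On $\Delta$, the objective equals a constant minus $\eta^{-1}D_{\rm KL}(x\|w_\eta)$. It is therefore continuous and strictly concave, and its unique maximizer over $\Delta$ is $w_\eta$. For $P\in\mathcal K_X$, it also has a unique maximizer over the nonempty compact convex set $\mathcal C_P$. This is the *target* $\mathcal T^P_\eta(f)$. The target is *point identified* if it is the same for all $P\in\mathcal K_X$.

**Matched radii.** One can instead tune $\eta$ separately for each kernel so that the target lies at a prescribed divergence $\delta$ from the reference. Appendix A defines this *matched-radius target*.

## 5 THEORETICAL ANALYSIS

### 5.1 When Is the Target Identified?

**Theorem 5.1 (Affine-core criterion; Anonymous, 2026).** *Let $S\ge2$, $0<\gamma<1$, and $\operatorname{rank}Z<E-S$. Assume that some $P_0\in\mathcal K_X$ has all entries positive. For every score $f$ and strictly positive reference $\rho^b$, the following hold.*

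*(a) For each $\eta>0$, the target is point identified if and only if $w_\eta\in\mathcal C_X$. In that case it equals $w_\eta$.*

*(b) Let $\rho^b\in\mathcal C_X$, and let $\delta>0$ be attainable under every compatible kernel. At most one tilt satisfies $D_{\rm KL}(w_\eta\|\rho^b)=\delta$ with $0<\eta<\infty$. The matched-radius target is point identified if and only if this tilt exists and lies in $\mathcal C_X$. In that case it equals this tilt.*

The original statement of (b) also assumes that $z^\top f\ne0$ for some $z\in\operatorname{range}Z$. We do not need this assumption.

Appendix B.1 contains the complete proof. Its only analytic ingredient is the following standard fact, which is proved there too.

**Lemma 5.2 (First-order condition).** *For $P\in\mathcal K_X$, the target $p=\mathcal T^P_\eta(f)$ is strictly positive, and*

$$(x-p)^\top\log(p/w_\eta)=0\qquad\text{for every }x\in\mathcal L_P. \tag{5}$$

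### 5.2 What Does the Proof Avoid?

Both proofs use the mass identity, positivity of the target, and first-order optimality. The original proof then has two geometric parts. A first perturbation argument shows that $\bigcap_P\mathcal C_P=\mathcal C_X$. A second shows that $\bigcap_P\operatorname{range}A_P^\top=\operatorname{span}\{\mathbf 1\}$, and it requires:

- a maximum principle showing that $A_P$ has full row rank;
- the computation $\dim(\ker X^\top\cap\operatorname{range}A_{P_0}^\top)=S-1$;
- a comparison of multiplier vectors under perturbations in every zero-sum state direction.

Our proof uses only the automatic inequality $\dim\mathcal L_{P_0}\ge E-S$ to choose a vector $u$ orthogonal to the sources. It then works with

$$P_h=P_0+\gamma^{-1}uh^\top,\qquad r=A_{P_0}w_\eta-b. \tag{6}$$

Taking $h$ proportional to the residual $r$ produces the required line by direct substitution. No rank of $A_P$, normal space, or multiplier appears. Since two points determine a line, two kernels already witness any failure of identification.

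**Corollary 5.3 (Two-kernel witness).** *Under the hypotheses of Theorem 5.1, suppose $w_\eta\notin\mathcal C_X$, and choose $u$ as in Equation (7). If $r\ne0$, then $P_{tr}$ is compatible and has a different target from $P_0$ for every $t\neq0$ with $P_{tr}\ge0$. If $r=0$, the same holds for every $P_h\ge0$ with $h\ne0$ and $\mathbf 1^\top h=0$.*

## 6 A WORKED EXAMPLE

We apply the construction to the two-state, two-action example of Anonymous (2026, Section 5.2). It has $\gamma=1/2$, uniform $\mu_0$, sources $(5,9,3,15)/32$ and $(15,3,9,5)/32$, and their midpoint as reference. We describe a kernel by its first column, starting from $P_0=(3,1,3,1)/4$. At $\eta=1$, the conditional score $f=\log(7/3,\,7/27,\,27/7,\,3/7)$ gives

$$w=\frac{(735,49,729,135)}{1648},\qquad r=\frac{25}{206}(-1,1).$$

Equation (7) is satisfied by

$$u=\frac{103}{90}(-3,0,5,0),\qquad q=\frac{(0,690,288,670)}{1648}.$$

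Hence $P_{tr}=P_0+\frac{5t}{18}(3,0,-5,0)$. At $t=9/100$ this is $(33/40,\,1/4,\,5/8,\,1/4)$, the second kernel in their example.

The first row of its flow matrix is $(47,70,-25,-10)/80$. This row takes the value $430/1648$ at $q$ and $230/1648$ at $w$, so it takes the required value $1/4$ at $0.91q+0.09w$. The line from $q$ to $w$ thus meets the flow spaces of both kernels. A shared target would have to equal $w$, which is infeasible under $P_0$.

## 7 CONCLUSION

The affine-core criterion follows from first-order optimality along a single line. Underspanning provides a starting point outside the span of the sources, and a small source-preserving perturbation moves that point toward the tilt. The optimality condition is affine, so it extends along the line to the tilt itself.

## STATEMENT OF USE OF AI

An AI model developed the argument and wrote this paper. No claim relies on numerical experiments, and the proofs have not been machine-checked.

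## APPENDIX

**Appendix roadmap.** Appendix A defines matched-radius targets and checks that they are unique. Appendix B proves the statements of Section 5.

## A MATCHED-RADIUS TARGETS

The *radius* of $x\in\mathcal C_P$ is $D_{\rm KL}(x\|\rho^b)-\min_{y\in\mathcal C_P}D_{\rm KL}(y\|\rho^b)$. When $\rho^b\in\mathcal C_X$, the minimum is zero for every compatible kernel. A radius $\delta>0$ is *attainable* under $P$ if $\mathcal T^P_\eta(f)$ has radius $\delta$ for some $\eta>0$. That target is the *matched-radius target*.

**Uniqueness at a given radius.** Suppose $p$ and $p'$ maximize $F_\eta$ and $F_{\eta'}$ over the same set, either $\mathcal C_P$ or $\Delta$, and have equal divergence from $\rho^b$. Optimality of $p$ gives $f^\top p\ge f^\top p'$, and optimality of $p'$ gives the reverse inequality. Thus $F_\eta(p')=F_\eta(p)$, and $p'=p$ by uniqueness of the maximizer. The matched-radius target is therefore well defined, and at most one tilt has divergence $\delta$ from $\rho^b$.

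## B PROOFS OF TARGET IDENTIFICATION

### B.1 The Affine-Core Criterion

**Proof strategy.** After checking the first-order condition, we suppose that the tilt lies outside the core and that a common target exists. One family of kernels shows both that this target differs from the tilt and that it equals the tilt. For matched radii, we show that a common target determines a common strength.

**Proof of Lemma 5.2.** Write $w=w_\eta$. For $x\in\mathcal L_P$, put $p_s=p+s(x-p)\in\mathcal L_P$. Since $x-p$ has mass zero,

$$\frac{d}{ds}D_{\rm KL}(p_s\|w)=(x-p)^\top\log(p_s/w)\qquad\text{wherever }p_s>0.$$

First take $x=\rho_0$. If $p$ had a zero coordinate, this derivative would tend to $-\infty$ as $s\downarrow0$, contradicting the fact that $p$ minimizes $D_{\rm KL}(\cdot\|w)$ over $\mathcal C_P$. So $p>0$. For any $x\in\mathcal L_P$, the point $p_s$ is now feasible for all small $|s|$, and the derivative vanishes at $s=0$. □

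**Proof of Theorem 5.1(a).** Write $w=w_\eta$ and $A=A_{P_0}$. If $w\in\mathcal C_X$, then the maximizer over $\Delta$ lies in every compatible $\mathcal C_P$, so every target equals $w$. For the converse, suppose that $w\notin\mathcal C_X$ and that all compatible kernels have the same target $p$.

*Choosing a direction.* Since $\dim\mathcal L_{P_0}\ge E-S>\operatorname{rank}Z$, some $q\in\mathcal L_{P_0}$ lies outside the affine span of the sources. The tilt $w$ also lies outside that span, because it is positive and not in $\mathcal C_X$. As $q$, $w$, and the sources all have mass one, neither $q$ nor $w$ lies in $\operatorname{range}X$.

The conditions $u^\top q=0$ and $u^\top w=0$ therefore define two proper subspaces of $\ker X^\top$. No vector space is a union of two proper subspaces, so some $u\in\ker X^\top$ avoids both. Scale $u$ to make $u^\top w=1$, and then replace $q$ by $\rho_0+(q-\rho_0)/(u^\top q)$. This gives

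$$Aq=b,\qquad u^\top X=0,\qquad u^\top q=u^\top w=1. \tag{7}$$

*Perturbing the kernel.* For all small $h\in\mathbb R^S$ with $\mathbf 1^\top h=0$, the matrix $P_h=P_0+\gamma^{-1}uh^\top$ is a strictly positive kernel. Its flow equation is

$$Ax-b=(u^\top x)\,h. \tag{8}$$

Both sides vanish at every source, so $P_h\in\mathcal K_X$. The tilt $w$ satisfies (8) only when $h$ equals $r=Aw-b$. Since $S\ge2$, there is a small zero-sum $h\ne r$. Under that kernel $p$ is feasible and $w$ is not, so $p\ne w$.

*Following the line.* By (2), $\mathbf 1^\top r=0$. The point $x_t=(1-t)q+tw$ has $Ax_t-b=tr$ and $u^\top x_t=1$, so it satisfies (8) with $h=tr$. Lemma 5.2, applied to $P_{tr}$, gives

$$(x_t-p)^\top\log(p/w)=0\qquad\text{for all small }t. \tag{9}$$

The left side is affine in $t$, so it also vanishes at $t=1$, where $x_1=w$. By (3), $p=w$, a contradiction. □

**Proof of Theorem 5.1(b).** Uniqueness of the tilt was shown in Appendix A. If a tilt at divergence $\delta$ lies in $\mathcal C_X$, then by (a) it is a target of radius $\delta$ under every compatible kernel. It is therefore the common matched-radius target.

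Conversely, let $p$ be a common matched-radius target, attained under $P$ at strength $\eta_P$. Apply (5) with $x=\rho^b\in\mathcal L_P$ and substitute (4). The normalizing constant drops out because $p-\rho^b$ has mass zero, leaving

$$\eta_P\,(p-\rho^b)^\top f=(p-\rho^b)^\top\log(p/\rho^b).$$

Since $\delta>0$, we have $p\ne\rho^b$, so the right side is positive by (3). The equation therefore determines a single value $\eta_P=\eta$ for all $P$. Part (a) gives $p=w_\eta\in\mathcal C_X$, and this tilt has divergence $\delta$ from $\rho^b$. In particular, identification fails if no finite strength gives a tilt at divergence $\delta$. □

The necessity argument uses only strictly positive kernels near $P_0$. Both parts thus remain true when $\mathcal K_X$ is restricted to its strictly positive members.

### B.2 Two Kernels Witness Ambiguity

**Proof of Corollary 5.3.** By (8), every nonnegative $P_h$ with $\mathbf 1^\top h=0$ is a compatible kernel. Suppose $r\ne0$ and that $P_0$ and $P_{tr}$ share a target $p$, where $t\ne0$. By Lemma 5.2, the affine function in (9) vanishes at $0$ and at $t$, hence at $1$. Then $p=w$ by (3), which is impossible because $Aw-b=r\ne0$.

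If $r=0$, the target under $P_0$ is $w$. By (8), $w$ is infeasible under every $P_h$ with $h\ne0$. □
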